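\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\widetilde}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\overline{\gamma}}

\begin{document}

\title{\bf Logarithmic limits for cross-world frailty analysis of semi-competing risks data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal effects among the always-diseased and the never-diseased can be identified by linking two illness-death models through a pair of frailties with a parametric distribution. We determine what happens when the parametric assumption is removed. We consider a randomized treatment, Markov transitions, and arbitrary mean-one frailty distributions on a compact interval of positive numbers. With regular unknown baseline hazards, sufficient initial excess mortality among the diseased, and a bounded censoring hazard, the effects remain identified once the cross-world dependence is specified. They can be estimated at a polynomial rate if the frailties are independent or identical. In contrast, the minimax rate is $1/\log n$ for every fixed copula other than independence. If a correlation $\rho\in(0,1)$ is prescribed whenever it is feasible, the best rate over all ways of completing the joint distribution is again $1/\log n$. If a correlation $\rho\in(0,1]$ is prescribed only when the two margins coincide, the best rate is $1/(\log n)^2$, and we construct a coupling that attains it. All lower bounds hold even with known hazards and no censoring.
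\end{abstract}

\section{Introduction}

In many studies a disease can be diagnosed only before death, whereas death can be recorded with or without the disease. For such semi-competing risks data, Nevo and Gorfine (2022), henceforth NG, defined causal effects among people who would develop the disease under both treatment levels, and among those who would develop it under neither. Their application concerned the effects of the APOE $\epsilon4$ allele on Alzheimer's disease and on survival.

Membership in these strata is not observed. To identify the effects, NG gave each treatment level an illness-death model with a frailty (Xu et al., 2010), and used the correlation $\rho$ between the two frailties as a sensitivity parameter. This relaxed the model of Comment et al.\ (2019), in which one frailty is shared by both worlds. Zehavi et al.\ (2025) applied the same strategy to another stratum. The identification result of NG (their Proposition 4) requires a parametric frailty distribution (their Assumption 6(iv)), a choice they support by the robustness of cumulative incidence estimates to that distribution. More recently, in a related model for recurrent events, Ohnishi et al.\ (2025) kept $\rho$ fixed and placed a non-parametric prior on the frailties. To our knowledge, the accuracy that a non-parametric cross-world frailty analysis can achieve has not been determined.

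Within a single world, much is known. Frailty distributions are non-parametrically identified in several duration models (Elbers and Ridder, 1982; Honor\'e, 1993; Abbring and van den Berg, 2003), and the mixing density of an exponential mixture has logarithmic minimax rates (Rebafka and Roueff, 2015). This does not decide the rate for the causal effects. They are built from averages of analytic functions of the frailties, and such averages can be far easier to estimate than the distribution itself. Their rate turns out to depend on how the two worlds are joined.

We work with a randomized treatment, Markov transitions and bounded frailties. The upper bounds use regularity conditions on the hazards and on censoring (Assumption~\ref{as:haz}). Our contributions are the following.
\begin{itemize}
\item Identification without a parametric frailty distribution, with polynomial rates for independent and for shared frailties.
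\item The minimax rate $1/\log n$ for \emph{every} fixed copula except independence.
\item Lower bounds for \emph{every} cross-world model with a prescribed positive correlation. The bound is $1/\log n$ if $\rho\in(0,1)$ is imposed whenever feasible, and $1/(\log n)^2$ if $\rho\in(0,1]$ is imposed only at equal margins. Both are attained. In particular, no extension of the shared frailty model to all pairs of margins keeps a polynomial rate.
\item An example in which an undetectable departure from a Gamma frailty moves a causal effect by much more than $n^{-1/2}$.
\end{itemize}
The lower bounds use moment matching, as in the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). The main task here is to show that no choice of coupling with the prescribed correlation makes the effects smooth functionals of the margins.

\section{Notation and causal estimands}

Let $T_1(a)$ and $T_2(a)$ be the potential times of disease and death under $A=a$, with $T_1(a)=\infty$ if death comes first. Given the frailties $(\gamma_0,\gamma_1)$, the two worlds are independent, and world $a$ follows the illness-death model with transition hazards
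\begin{equation}\label{eq:model}
\gamma_a\lambda_{01}(t|a),\qquad \gamma_a\lambda_{02}(t|a),\qquad \gamma_a\lambda_{12}(t|a).
\end{equation}
The states $0,1,2$ are healthy, diseased and dead. This is the model of Section 4.2 of NG without covariates. The frailty $\gamma_a$ has distribution function $G_a$, mean one and variance $\theta_a$.

Treatment is randomized with probability $1/2$, and $T_j=T_j(A)$. Given $A$, the censoring time $T_c$ is independent of the frailties and the event times. We observe $n$ independent copies of $(A,T_1^o,\delta_1,T_2^o,\delta_2)$, where $T_1^o=\min(T_1,T_2,T_c)$, $T_2^o=\min(T_2,T_c)$ and $\delta_j=1\{T_j^o=T_j\}$.

For the always-diseased put $\mathcal D(a)=\{T_1(a)\le T_2(a)\}$, and for the never-diseased let $\mathcal D(a)$ be the complementary event. The estimands (1)--(7) of NG have the form
\[
\Delta=E[Y(1)-Y(0)\mid \mathcal D(0)\cap\mathcal D(1)].
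\]
For a fixed $t^\star>0$, the outcome $Y$ is $1\{T_2\le t^\star\}$ or $\min(T_2,t^\star)$ in either stratum. Among the always-diseased it may also be $1\{T_1\le t^\star\}$, $\min(T_1,t^\star)$ or $\min(T_2,t^\star)-\min(T_1,t^\star)$. Unless stated otherwise, $\Delta$ is any one of these seven effects. Define
\[
e_a(x)=\Pr[\mathcal D(a)\mid\gamma_a=x],\qquad f_a(x)=E[Y(a)1_{\mathcal D(a)}\mid\gamma_a=x].
\]
If $\Gamma$ is the joint law of the frailties, then, as in Proposition 4 of NG,
\begin{equation}\label{eq:effect}
\Delta=\frac{\int[e_0(x)f_1(y)-f_0(x)e_1(y)]\,d\Gamma(x,y)}{\int e_0(x)e_1(y)\,d\Gamma(x,y)}.
\end{equation}

\subsection{Cross-world rules}

The distribution of the data depends on $\Gamma$ only through $G_0$ and $G_1$, so the analyst must supply the rest. A \emph{cross-world rule} assigns to each pair $(G_0,G_1)$ in its domain a joint law $\Gamma(G_0,G_1)$ with these margins. The \emph{independence rule} uses $G_0\otimes G_1$. The \emph{shared frailty rule} is defined only when $G_0=G_1$, and sets $\gamma_0=\gamma_1$. A \emph{copula rule} draws $(U,V)$ from a fixed copula and sets $\gamma_0=G_0^{-1}(U)$ and $\gamma_1=G_1^{-1}(V)$. It is called comonotone if $U=V$ and countermonotone if $U=1-V$. Freeing the margins in the log-normal Example 1 of NG gives the Gaussian copula rule. Freeing them in their Example 3 gives a rule with a prescribed correlation.

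\section{Identifiability}

Fix $0<\glo<1<\ghi<\infty$ and let $I=[\glo,\ghi]$. We replace the parametric assumption by the following one.

\begin{assumption}\label{as:frail}
$G_0$ and $G_1$ have mean one and are supported in $I$.
\end{assumption}

The variances are then at most $\bar\theta=(\ghi-1)(1-\glo)$. Put $L=1+2\bar\theta/\glo$ and fix $M\ge4L$.

\begin{assumption}\label{as:haz}
For $a=0,1$: (i) the functions $\lambda_{jk}(\cdot|a)$ are $M$-Lipschitz with values in $[1/M,M]$; (ii) $\lambda_{12}(0|a)\ge L[\lambda_{01}(0|a)+\lambda_{02}(0|a)]$; (iii) given $A=a$, the censoring time has a hazard function bounded by $M$.
\end{assumption}

Part (ii) says that the disease initially carries enough excess mortality. For $I=[1/2,3/2]$ the required factor is $L=2$. Part (iii) allows no censoring at all, but excludes a fixed end of follow-up. This matters because the strata refer to the whole lifetime. The baseline hazards and the censoring distribution are unknown.

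Let $\phi_G(u)=\int e^{-ux}dG(x)$ and $D(G,\wt G)=\sup_{u\ge0}|\phi_G(u)-\phi_{\wt G}(u)|$. For two observed data laws, let $d(P,\wt P)$ be the supremum of $|P(B)-\wt P(B)|$ over the events $B$ that fix $(A,\delta_1,\delta_2)$ and restrict $(T_1^o,T_2^o)$ to a rectangle. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $I$, $M$, the estimand, and the quantities fixed in a statement, such as $\rho$ or the copula.

\begin{proposition}\label{pr:id}
Suppose two parameter values satisfy Assumptions \ref{as:frail}--\ref{as:haz} and $d(P,\wt P)\le\epsilon$, where $0<\epsilon\le1$. Then for $a=0,1$,
\[
D(G_a,\wt G_a)+\sup_I|e_a-\wt e_a|+\sup_I|f_a-\wt f_a|\le C\epsilon^c .
\]
In particular, $\Delta$ is identified under every cross-world rule.
\end{proposition}

Section A.2 of the Supplementary Materials (SM) contains the proof. Under these assumptions, then, identification does not need a parametric frailty distribution. The cost of dropping it appears in estimation.

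\section{Estimation and its limits}

For a rule $\Gamma$, define the minimax risk
\[
R_n(\Gamma)=\inf_{\widehat\Delta}\ \sup E|\widehat\Delta-\Delta|.
\]
The supremum is over all parameter values that satisfy Assumptions \ref{as:frail}--\ref{as:haz} and have $(G_0,G_1)$ in the domain of $\Gamma$. All statements below are for sufficiently large $n$. Each lower bound is proved for a single known set of baseline hazards, and holds under any independent censoring, including none. It therefore carries over to larger models, such as those with covariates or unbounded frailties.

We begin with two benchmarks, proved in Section A.3.

\begin{proposition}\label{pr:poly}
Under Assumptions \ref{as:frail}--\ref{as:haz}, $R_n(\Gamma)\le Cn^{-c}$ for the independence rule and for the shared frailty rule.
\end{proposition}

\subsection{A fixed copula}

\begin{proposition}\label{pr:cop}
Under Assumptions \ref{as:frail}--\ref{as:haz}, every copula rule other than independence satisfies
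\[
\frac{c}{\log n}\le R_n(\Gamma)\le\frac{C}{\log n}.
\]
The same rate holds for estimating the supremum, or the infimum, of $\Delta$ over all couplings of $G_0$ and $G_1$.
\end{proposition}

The two bounds are proved in Sections A.6 and A.3. No smoothness of the copula is required. For the Gaussian copula, the rate is polynomial at $\rho=0$ and logarithmic at every other value.

\subsection{A fixed correlation}

A copula acts on the ranks of the frailties, which are hard to learn. One might hope to do better by fixing only the Pearson correlation and choosing the rest of the joint law for statistical convenience. Let $\mathcal G_\rho$ be the set of pairs of non-degenerate margins that admit a coupling with correlation $\rho$.

\begin{proposition}\label{pr:cor}
Fix $0<\rho<1$. Under Assumptions \ref{as:frail}--\ref{as:haz}, every rule with domain $\mathcal G_\rho$ that always gives correlation $\rho$ has $R_n(\Gamma)\ge c/\log n$, with $c$ not depending on the rule. One such rule has $R_n(\Gamma)\le C/\log n$.
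\end{proposition}

See Sections A.7 and A.3 for the proof. The lower bound uses two indistinguishable pairs of margins for which $\rho$ is exactly the largest possible correlation. At these pairs the rule has no freedom left.

\subsection{A correlation fixed only at equal margins}

We next ask much less. The rule must deliver the stated correlation when $G_0=G_1$, where this is always feasible, and it is unrestricted otherwise. For $\rho=1$, this only requires that the model contain the shared frailty model.

\begin{proposition}\label{pr:any}
Fix $0<\rho\le1$. Under Assumptions \ref{as:frail}--\ref{as:haz}, let $\Gamma$ be any rule, defined for all pairs of margins, such that $\Cov(\gamma_0,\gamma_1)\ge\rho\theta_0$ whenever $G_0=G_1$. Then
\[
R_n(\Gamma)\ge\frac{c}{(\log n)^2},
\]
with $c$ not depending on the rule. One such rule, which does not depend on $n$ and has $\Cov(\gamma_0,\gamma_1)=\rho\theta_0$ whenever $G_0=G_1$, satisfies $R_n(\Gamma)\le C/(\log n)^2$.
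\end{proposition}

The proof is in Sections A.8 and A.4. The optimal rule matches noisy measurements of the frailties instead of their ranks. Parametrize $I$ by
\[
x(z)=\tfrac12(\ghi+\glo)+\tfrac12(\ghi-\glo)\cos z,\qquad 0\le z\le\pi,
\]
with inverse $z(x)$. For an integer $m\ge1$, let $j_m(v)\propto[\sin(mv/2)/\sin(v/2)]^4$ be the Jackson kernel, normalized on $[-\pi,\pi]$. Then
\[
K_m(x,z)=j_m(z-z(x))+j_m(z+z(x))
\]
is a density in $z\in[0,\pi]$, and so is $p_a(z)=\int K_m(x,z)dG_a(x)$. The rule $\Gamma_m$ has two steps.
\begin{enumerate}
\item Draw $(Z_0,Z_1)$ from the maximal coupling of $p_0$ and $p_1$. That is, $Z_0=Z_1$ with sub-density $\min(p_0,p_1)$, and otherwise they are independent with densities proportional to $(p_0-p_1)_+$ and $(p_1-p_0)_+$.
\item Given $(Z_0,Z_1)$, draw the $\gamma_a$ independently from $K_m(x,Z_a)dG_a(x)/p_a(Z_a)$.
\end{enumerate}
The rule $\Gamma_*$ reduces the noise as the margins approach each other. If $G_0=G_1$, it sets $\gamma_0=\gamma_1$. Otherwise it uses $\Gamma_m$ with the randomly rounded index
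\begin{equation}\label{eq:star}
m=\lfloor\xi+U\rfloor,\qquad \xi=1+\frac1{2b}\log\frac1{D(G_0,G_1)},
\end{equation}
where $U$ is uniform on $[0,1]$ and the constant $b$, given in Section A.4, depends only on $I$. The rate $1/(\log n)^2$ is attained by $\rho\Gamma_*+(1-\rho)G_0\otimes G_1$.

\section{Illustrative example}

Slow rates also arise close to the Gamma distribution used by NG. The next result does not impose Assumption~\ref{as:frail}, and is proved in Section A.9.

\begin{proposition}\label{pr:gam}
Fix $\theta>0$, $0<\rho\le1$ and $0<\tau<1/2$. Let $G_0=G_1=G$ be the Gamma law with mean one and variance $\theta$, and use the Gaussian copula rule with parameter $\rho$. Let $\Delta$ be the effect on $1\{T_1\le t^\star\}$ among the always-diseased. There are fixed baseline hazards and, for all large $n$, a law $\wt G_n$ such that:
\begin{enumerate}
\item[(i)] $\wt G_n$ has mean one, variance $\theta$, and a smooth density whose ratio to the density of $G$ lies in $[1-2\tau,1+2\tau]$;
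\item[(ii)] replacing $G_1$ by $\wt G_n$ changes the law of the whole sample by at most $C/n$ in total variation;
\item[(iii)] the same replacement changes $\Delta$ by at least $c/(\log n)^2$.
\end{enumerate}
\end{proposition}

Thus no goodness-of-fit test detects this departure asymptotically. Yet an estimator that is root-$n$ consistent under the Gamma model misses the true effect by at least $c/(\log n)^2$, with probability tending to one.

\section{Discussion}

Under our assumptions, the parametric frailty distribution of NG is unnecessary for identification, but it cannot be removed at a polynomial cost in sample size. The passage from one shared frailty to two positively correlated ones already makes the rate logarithmic. Robustness of within-world summaries to the frailty distribution therefore does not, by itself, imply robustness of the causal effects.

These are worst-case asymptotic statements, and they do not measure the bias of any published analysis. The least favorable margins in Proposition~\ref{pr:cor} lie at the edge of feasibility, and those in Proposition~\ref{pr:any} have variances of order $(\log n)^{-2}$. We have not optimized the constants or the exponent in Proposition~\ref{pr:poly}, and the estimator behind the upper bounds is a theoretical device.

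The construction does suggest a way forward, which is to give up a fixed $\rho$. Section A.4 shows that each $\Gamma_m$ allows a polynomial rate, with a constant depending on $m$. At equal non-degenerate margins its correlation is at least $1-C/(m^2\theta_0)$. A sensitivity analysis indexed by $m$ can thus approach the shared frailty model while keeping the margins non-parametric.

\appendix
\section{Supplementary Materials}

We rescale $Y$ to take values in $[0,1]$, and write $f\otimes g$ for $f(x)g(y)$. When one arm is considered, we drop $a$ and put $\lambda=\lambda_{01}+\lambda_{02}$ and $h=\lambda_{12}$, with integrals $\Lambda$ and $H$.

\subsection{Preliminaries}

Given $\gamma=x$, death without disease at time $t$, and disease at $s$ followed by death at $t>s$, have the respective densities
\begin{equation}\label{eq:dens}
x\lambda_{02}(t)e^{-x\Lambda(t)},\qquad x^2\lambda_{01}(s)h(t)e^{-x[\Lambda(s)+H(t)-H(s)]}.
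\end{equation}
Let $\mathcal A$ be the class of functions that are holomorphic on $\operatorname{Re}x>0$, real on the positive axis, and satisfy $|f(x)|\le(|x|/\operatorname{Re}x)^2$. Comparing \eqref{eq:dens} at $x$ and at $\operatorname{Re}x$ shows that the conditional mean of any $[0,1]$-valued function of $(T_1,T_2)$ belongs to $\mathcal A$. In particular $e_a,f_a\in\mathcal A$. Also $e_a\ge1/(2M^2)$ on $I$, because $e_a$ is an average of $\lambda_{01}/\lambda$ or of $\lambda_{02}/\lambda$.

Let $\Omega=\{x\in\mathbb C:\operatorname{dist}(x,I)<\glo/2\}$ and $\|f\|=\sup_\Omega|f|$. By Cauchy's estimates, the functions in $\mathcal A$ and their first two derivatives are uniformly bounded on $\Omega$.

We use two classical theorems on approximation by polynomials of degree $m$ on a compact interval (DeVore and Lorentz, 1993). The uniform error is at most $C/m$ for a 1-Lipschitz function (Jackson). It is at most $Ce^{-cm}$ for a function that is holomorphic and bounded by one on a fixed complex neighborhood of the interval (Bernstein). Their consequence below is standard; compare Rebafka and Roueff (2015) and Kong and Valiant (2017).

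\begin{lemma}\label{le:app}
Let $G,\wt G$ be laws on $I$ with $D(G,\wt G)\le\delta$, where $0<\delta\le1$, and let $f$ be holomorphic on $\Omega$.
\begin{enumerate}
\item[(a)] $|\int f\,d(G-\wt G)|\le C\|f\|\delta^c$.
\item[(b)] $\int_0^1|G^{-1}-\wt G^{-1}|\le C/\log(e/\delta)$.
\item[(c)] If the first $m$ moments agree, then $|\int f\,d(G-\wt G)|\le C\|f\|e^{-cm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a polynomial $p$ of degree $m\ge1$ is bounded by one on $[e^{-\ghi},e^{-\glo}]$, its coefficients have absolute sum at most $e^{Cm}$. Hence $|\int p(e^{-x})d(G-\wt G)|\le e^{Cm}\delta$. Approximating $z\mapsto f(-\log z)$ bounds the integral in (a) by $C\|f\|(e^{-cm}+e^{Cm}\delta)$. For a 1-Lipschitz function vanishing at $1$, the corresponding bound is $C(1/m+e^{Cm}\delta)$, and the supremum over such functions is the left side of (b). Take $m=\lceil c'\log(e/\delta)\rceil$ with $c'$ small. For (c), apply Bernstein's theorem in the variable $x$.
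\end{proof}

\subsection{Proof of Proposition \ref{pr:id}}

Fix an arm. Call a function of $t$, or of $(s,t)$ with $0\le s\le t$, \emph{stable} if its versions under the two parameter values differ by at most $Ce^{Ct}\epsilon^c$. All functions below are $O(e^{Ct})$. Stability is therefore preserved by sums, products and integration from zero, and by reciprocals and logarithms of functions that are at least $ce^{-Ct}$.

Two further rules are needed. If a stable function has Lipschitz first derivatives, then these derivatives are stable. To see this, take difference quotients with step $\eta=\epsilon^{c/2}$ at the point $(s,t+\eta)$. If a stable function is $O(e^{-ct})$, its two versions differ by at most $C\epsilon^{c'}$, both uniformly and in $L^1$. To see this, split at a small multiple of $\log(1/\epsilon)$.

\emph{Step 1: observable functions.} Let $N(t)=\Pr(T_2^o\le t,\delta_2=0)$ and $S^o(t)=\Pr(T_2^o>t)\ge e^{-Ct}$. The cumulative censoring hazard equals $\int_0^tdN/S^o$. It is stable by integration by parts, since $1/S^o$ is monotone. Dividing observed probabilities by $\Pr(T_c>t)$ shows that
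\[
S(t)=\Pr[\min(T_1,T_2)>t]=\phi(\Lambda(t))\quad\text{and}\quad \Pr(T_1\le s,T_2>t)
\]
are stable. Put $\psi=-\phi'$ and $\mu=-\psi'/\psi$. Then $\mu(u)$ is the mean of the law proportional to $xe^{-ux}dG(x)$, and $-\mu'(u)$ is its variance. So $\mu$ is non-increasing, Lipschitz and $I$-valued. Moreover $\psi(0)=1$, $\mu(0)=1+\theta$ and $\int_0^\infty\psi=1$.

Differentiating in $s$ shows that $q(s,t)=\lambda_{01}(s)\psi(\Lambda(s)+H(t)-H(s))$ is stable. So is
\[
k(s,t)=\log\frac{q(s,t)}{q(s,s)}=\log\psi(\Lambda(s)+H(t)-H(s))-\log\psi(\Lambda(s)),
\]
which has Lipschitz first derivatives. Write $\lambda_0=\lambda(0)$ and define
\[
\beta=[h(0)-\lambda_0](1+\theta)\ge c,\qquad R(t)=\frac{1+\theta}{\mu(H(t))}\in[1,C].
\]
Direct differentiation shows that the following quantities are stable:
\begin{align*}
\lambda_0&=-S'(0), & \alpha(t)&:=-\partial_tk(0,t)=h(t)\mu(H(t)),\\
w(t)&:=\alpha(t)e^{k(0,t)}, & B(t)&:=\alpha(0)-\partial_sk(0,t)=\beta[1-1/R(t)].
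\end{align*}
Here $w=-(\psi\circ H)'$ is a probability density, and it is $O(e^{-ct})$.

\emph{Step 2: the frailty variance.} We have $\int Rw=(1+\theta)\int\psi=1+\theta$, and hence
\begin{equation}\label{eq:beta}
\beta=\alpha(0)-\lambda_0\int Rw .
\end{equation}
From $1/R=1-B/\beta$ we obtain
\[
R-\wt R=\frac{R\wt R}{\wt\beta}(B-\wt B)-(R-1)\frac{\wt R}{\wt\beta}(\beta-\wt\beta).
\]
Subtract the two versions of \eqref{eq:beta}. Both $\int|w-\wt w|$ and $\int|B-\wt B|w$ are $O(\epsilon^c)$, so
\[
\beta-\wt\beta=O(\epsilon^c)+(\beta-\wt\beta)\int(R-1)\frac{\wt\lambda_0\wt R}{\wt\beta}\,w .
\]
Assumption \ref{as:haz}(ii) gives $0\le\wt\lambda_0\wt R/\wt\beta\le1/[(L-1)\glo]=1/(2\bar\theta)$. Since $R\ge1$ and $\int(R-1)w=\theta$, the last integral lies in $[0,1/2]$. Thus $\beta$ is stable, and by \eqref{eq:beta} so is $\theta$.

\emph{Step 3: the remaining parameters.} In turn, $\mu\circ H=(1+\theta)(1-B/\beta)$, $h=\alpha/(\mu\circ H)$ and $H$ are stable. The function $\psi\circ H=q(0,\cdot)/q(0,0)$ is stable, $\psi$ is Lipschitz and $t\le MH(t)$. Hence $\psi$ is stable, and so is $\phi(u)=1-\int_0^u\psi$. As $\phi(u)\le e^{-\glo u}$, we get $D(G,\wt G)\le C\epsilon^c$.

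Next, $\Lambda=\phi^{-1}(S)$ is stable because $\psi\ge e^{-Ct}$ on $[0,2Mt]$. So are $\lambda_{01}(s)=q(s,s)/\psi(\Lambda(s))$ and $\lambda_{02}=\Lambda'-\lambda_{01}$. The densities \eqref{eq:dens} are therefore stable and $O(e^{-ct})$, uniformly in $x\in I$. Their $L^1$ distances are $O(\epsilon^c)$, which proves the bounds for $e_a$ and $f_a$. \qed

\subsection{Upper bounds in Propositions \ref{pr:poly}--\ref{pr:cor}}

Say that a rule has \emph{modulus} $\omega$ if, for all small $\delta$ and all $f,g\in\mathcal A$,
\[
\Big|\int f\otimes g\,d\Gamma(G_0,G_1)-\int f\otimes g\,d\Gamma(\wt G_0,\wt G_1)\Big|\le\omega(\delta)
\]
whenever both pairs are in its domain and $\max_aD(G_a,\wt G_a)\le\delta$.

\begin{lemma}\label{le:up}
A rule with modulus $\omega$ has $R_n(\Gamma)\le C\omega(Cn^{-c})+Cn^{-c}$.
\end{lemma}

\begin{proof}
We use a minimum distance estimator. The observed data laws have densities with respect to a common $\sigma$-finite measure, so there is a sequence of admissible parameter values whose laws are $d$-dense. Select the first whose distance to the empirical law $P_n$ is within $1/n$ of the infimum, and report its effect. Its law $\widehat P$ satisfies $d(\widehat P,P)\le2d(P_n,P)+1/n$.

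Rectangles form a Vapnik--Chervonenkis class, so $E\,d(P_n,P)\le Cn^{-1/2}$. Thus $d(\widehat P,P)\le3n^{-1/4}$ outside an event of probability $Cn^{-1/4}$. Now apply Proposition~\ref{pr:id} and the modulus to \eqref{eq:effect}, whose denominator is bounded away from zero. On the exceptional event use $|\Delta|\le1$.
\end{proof}

By Lemma \ref{le:app}(a), the quantities $\int f\,dG_0\int g\,dG_1$ and $\int fg\,dG_0$ change by at most $C\delta^c$. This proves Proposition~\ref{pr:poly}.

For a copula rule, the integral is $E[f(G_0^{-1}(U))g(G_1^{-1}(V))]$. By Lemma~\ref{le:app}(b) the rule has modulus $C/\log(e/\delta)$, with $C$ free of the copula. Every coupling arises from a copula, by Sklar's theorem. The proof of Lemma~\ref{le:up} therefore also applies to the supremum and infimum of $\Delta$. This gives the upper bounds in Proposition~\ref{pr:cop}.

For Proposition \ref{pr:cor}, let $\kappa=\Cov(\gamma_0,\gamma_1)$ and $\kappa_{fg}=\Cov(f(\gamma_0),g(\gamma_1))$ under the comonotone coupling. By Hoeffding's covariance identity, this coupling is the unique one with the largest covariance. Hence $v=\rho\sqrt{\theta_0\theta_1}/\kappa\le1$ on $\mathcal G_\rho$. Mix the comonotone and independent couplings with weights $v$ and $1-v$. This rule has correlation $\rho$, and
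\[
\int f\otimes g\,d\Gamma=\int f\,dG_0\int g\,dG_1+v\kappa_{fg}.
\]
For an independent copy $(\gamma_0',\gamma_1')$ of the comonotone pair, $(\gamma_0-\gamma_0')(\gamma_1-\gamma_1')\ge0$. Writing both covariances in terms of this copy gives $|\kappa_{fg}|\le C\kappa$. Therefore
\begin{align*}
|v\kappa_{fg}-\wt v\wt\kappa_{fg}|&\le|\kappa_{fg}-\wt\kappa_{fg}|+C|v-\wt v|\wt\kappa\\
&\le|\kappa_{fg}-\wt\kappa_{fg}|+C|\kappa-\wt\kappa|+C|v\kappa-\wt v\wt\kappa|.
\end{align*}
The first two terms are at most $C/\log(e/\delta)$ by Lemma \ref{le:app}(b). The third is at most $C\delta^c$ by Lemma \ref{le:app}(a), because $v\kappa=\rho\sqrt{\theta_0\theta_1}$. Lemma~\ref{le:up} completes the proof. \qed

\subsection{Upper bound in Proposition \ref{pr:any}}

The Jackson kernel is an even trigonometric polynomial of degree $2m-2$, with $0\le j_m\le Cm$ and $\int_{-\pi}^\pi v^2j_m(v)dv\le C/m^2$ (DeVore and Lorentz, 1993). Hence $K_m(\cdot,z)$ is an algebraic polynomial of degree at most $2m$. It is bounded by $Cm$ on $I$, and so by $Ce^{Cm}$ on $\Omega$. By Lemma \ref{le:app}(a), there is $b>0$, depending only on $I$, such that
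\begin{equation}\label{eq:K}
\sup_z\Big|\int f(x)K_m(x,z)\,d(G-\wt G)(x)\Big|\le C[e^{bm}D(G,\wt G)]^c,\qquad f\in\mathcal A.
\end{equation}
This is the constant $b$ in \eqref{eq:star}. Note that $1\in\mathcal A$.

\emph{Closeness of the frailties under $\Gamma_m$.} The pair $(\gamma_a,Z_a)$ has law $K_m(x,z)dG_a(x)dz$, so the margins are correct. Given $\gamma_a=x$, the variable $Z_a$ is distributed as $\arccos\cos(z(x)+V)$ with $V\sim j_m$. This lies within $|V|$ of $z(x)$, so $E[\gamma_a-x(Z_a)]^2\le C/m^2$. Since $\Pr(Z_0\ne Z_1)=\frac12\|p_0-p_1\|_1$, \eqref{eq:K} gives
\begin{equation}\label{eq:cost}
\int(x-y)^2d\Gamma_m\le Cm^{-2}+C[e^{bm}D(G_0,G_1)]^c .
\end{equation}

\emph{The modulus of $\Gamma_m$.} Let $Q$ be the law of $(Z_0,Z_1)$. For non-negative functions $r_0,r_1$ with common mass $\tau$, and $\wt r_0,\wt r_1$ with common mass $\wt\tau$, the triangle inequality gives
\[
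\|r_0\otimes r_1/\tau-\wt r_0\otimes\wt r_1/\wt\tau\|_1\le\|r_0-\wt r_0\|_1+2\|r_1-\wt r_1\|_1,
\]
with $0/0=0$. This controls the off-diagonal part of $Q$, and $\min(p_0,p_1)$ is Lipschitz in $(p_0,p_1)$. So $\|Q-\wt Q\|_1\le C\sum_a\|p_a-\wt p_a\|_1$.

Put $F_0(z)=E[f(\gamma_0)|Z_0=z]$ and $F_1(z)=E[g(\gamma_1)|Z_1=z]$, both bounded by one. Then $\int f\otimes g\,d\Gamma_m=\int F_0\otimes F_1\,dQ$, and
\[
\int|F_a-\wt F_a|p_a\le\|F_ap_a-\wt F_a\wt p_a\|_1+\|p_a-\wt p_a\|_1 .
\]
All these norms are controlled by \eqref{eq:K}. Thus $\Gamma_m$ has modulus $C(e^{bm}\delta)^c$. With Lemma~\ref{le:up} and \eqref{eq:cost}, this also proves the statements about $\Gamma_m$ in the Discussion.

\emph{The modulus of $\Gamma_*$.} Write $D=D(G_0,G_1)$ and $\wt D=D(\wt G_0,\wt G_1)$, so that $|D-\wt D|\le2\delta$. Assume $\delta\le1/16$. The index in \eqref{eq:star} satisfies $m\ge\xi/2$ and $e^{bm}\le e^{2b}D^{-1/2}$. By \eqref{eq:cost},
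\begin{equation}\label{eq:cost2}
\int(x-y)^2d\Gamma_*\le C/\log^2(e/D),
\end{equation}
where the right side is zero if $D=0$.

Suppose first that $D\le\sqrt\delta$, so that $\wt D\le2\sqrt\delta$. Put $b_1(y)=\int_1^yfg'$ and $b_0=fg-b_1$. Both are holomorphic and uniformly bounded on $\Omega$, and
\[
f(x)g(y)=b_0(x)+b_1(y)-\int_x^y[f(v)-f(x)]g'(v)\,dv .
\]
The integrals of $b_0$ and $b_1$ depend only on the margins, and change by at most $C\delta^c$. The last term is $O((x-y)^2)$. By \eqref{eq:cost2}, its integral is $O(1/\log^2(e/\delta))$ under both couplings.

Suppose next that $D>\sqrt\delta$. Then $\wt D\ge\sqrt\delta/2$ and $|\xi-\wt\xi|\le C\sqrt\delta$. With a common $U$, the two indices differ with probability at most $C\sqrt\delta$. When they agree, the integrals differ by at most $C(e^{bm}\delta)^c\le C\delta^{3c/4}$.

Hence $\Gamma_*$ has modulus $C/\log^2(e/\delta)$, and so does $\rho\Gamma_*+(1-\rho)G_0\otimes G_1$. The latter has covariance $\rho\theta_0$ at equal margins. Apply Lemma~\ref{le:up}. \qed

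\subsection{Tools for the lower bounds}

We use the baseline hazards
\begin{equation}\label{eq:haz}
(\lambda_{01},\lambda_{02},\lambda_{12})(t|a)=
\begin{cases}(1+e^{-t}/2,\ 1-e^{-t}/2,\ 2L),&a=0,\\ (\sigma,\ \sigma,\ 2L\sigma),&a=1,\end{cases}
\end{equation}
with $\sigma\in[1,2]$. They satisfy Assumption \ref{as:haz}. Here $e_1=1/2$ and $e_0(x)=\frac12\pm x/(4x+2)$, with the plus sign for the always-diseased. So $e_0'$ and $e_0''$ never vanish.

From now on $g=2f_1$. It has the form $g(y)=g_1(\sigma y)$, with $g_1$ analytic and positive on $(0,\infty)$. For the indicator outcomes, $g_1(y)\to0$ as $y\to0$. For the other outcomes, $g_1(y)\to0$ as $y\to\infty$. Thus $g_1$ is not constant, and we may choose $\sigma$ with $g'(1)\ne0$. Choose $r>0$ such that $[1-r,1+r]\subset I$ and $g'$ has no zero there. Formula \eqref{eq:effect} becomes
\begin{equation}\label{eq:J}
\Delta=\frac{J-\int f_0\,dG_0}{\int e_0\,dG_0},\qquad J=\int e_0\otimes g\,d\Gamma(G_0,G_1).
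\end{equation}

Suppose $(G_0,G_1)$ and $(G_0,\wt G_1)$ are in the domain of the rule, and $G_1,\wt G_1$ share their first $\lfloor\nu m\rfloor$ moments, for a fixed $\nu>0$. By Section A.1 and Lemma \ref{le:app}(c), the laws of the uncensored event times in arm 1 are within $Ce^{-cm}$ in total variation. Independent censoring cannot increase this distance. For $m=\lceil C'\log n\rceil$ with $C'$ large, the two laws of the sample are therefore within $1/2$. Le Cam's two-point inequality bounds the maximal risk below by $\frac12|\Delta-\wt\Delta|$ times one minus this distance. Hence
\begin{equation}\label{eq:lecam}
R_n(\Gamma)\ge|J-\wt J|/4 .
\end{equation}
Lemma \ref{le:app}(c) also gives $\int g\,d(G_1-\wt G_1)=O(e^{-cm})$, which we use without further comment.

Matching moments are produced as follows. Let $Z$ be symmetric, and let $\wt Z$ have the same characteristic function as $Z$ on $[-\nu,\nu]$. For $m\ge1/\nu$ put
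\begin{equation}\label{eq:sin}
X_m=\sin(Z/m),\qquad\wt X_m=\sin(\wt Z/m).
\end{equation}
The function $\sin^i(z/m)$ contains only frequencies in $[-i/m,i/m]$. So $X_m$ and $\wt X_m$ share their first $\lfloor\nu m\rfloor$ moments, and both have mean zero. Also $|mX_m|\le|Z|$, and $mX_m\to Z$ in $L^p$ whenever $E|Z|^p<\infty$. The same holds for $\wt X_m$.

\begin{lemma}\label{le:W}
Let $W$ be Lipschitz on $[0,1]$ and not identically zero, with $W(0)=W(1)=0$. There are $\nu>0$ and integrable $Z,\wt Z$ as above whose distribution functions satisfy $\int W(F(z))dz\ne\int W(\wt F(z))dz$.
\end{lemma}

\begin{proof}
Let $F$ have density $(1+|z|)^{-3}$. The bounded function $W'\circ F$ is defined almost everywhere and is not almost everywhere constant. A tempered distribution whose Fourier transform is supported at the origin is a polynomial, so the transform of $W'\circ F$ is not supported there. Hence there is a real Schwartz function $k$, whose Fourier transform vanishes on some $[-\nu,\nu]$, with $\int W'(F)k\ne0$.

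For small $\tau$, $\wt F=F+\tau k$ is a distribution function with a finite mean. Its characteristic function equals that of $F$ on $[-\nu,\nu]$. Both integrals in the statement are finite, since $|W(v)|\le C\min(v,1-v)$. By dominated convergence, their difference is $\tau\int W'(F)k+o(\tau)$, which is non-zero for small $\tau\ne0$.
\end{proof}

\subsection{Lower bound in Proposition \ref{pr:cop}}

Let $\mathcal C$ be the copula. As it is not the product, there is $q\in(0,1)$ for which $W(v)=\mathcal C(q,v)-qv$ satisfies the conditions of Lemma~\ref{le:W}. Let $G_1$ and $\wt G_1$ be the laws of $1+rX_m$ and $1+r\wt X_m$. Let $G_0$ put mass $q$ at $x_-=1-r(1-q)$ and mass $1-q$ at $x_+=1+rq$. We have $\{\gamma_0=x_-\}=\{U\le q\}$ and $\{\gamma_1\le y\}=\{V\le G_1(y)\}$. Writing $g(\gamma_1)=g(\ghi)-\int_I1\{\gamma_1\le y\}g'(y)dy$ gives
\[
J=\int e_0\,dG_0\int g\,dG_1+[e_0(x_+)-e_0(x_-)]\int_IW(G_1(y))g'(y)\,dy .
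\]
Substitute $y=1+rz/m$. The distribution function of $mX_m$ converges to $F$ in $L^1(dz)$, and $W$ is Lipschitz. So $m$ times the last integral tends to $rg'(1)\int W(F)$, and likewise for $\wt G_1$. By Lemma~\ref{le:W}, $m(J-\wt J)$ has a non-zero limit. Now \eqref{eq:lecam} gives $R_n(\Gamma)\ge c/\log n$.

All these margins are supported in $[1-r,1+r]$, where $e_0$ and $g$ are monotone. The extreme values of $\Delta$ over couplings are thus attained by the comonotone and countermonotone copulas, in an order that does not depend on the margins. The lower bounds for these two copulas give the last claim. \qed

\subsection{Lower bound in Proposition \ref{pr:cor}}

Apply Lemma \ref{le:W} to $W(v)=\min(v,q)-qv$ with $q=\rho^2$. Both $Z$ and $\wt Z$ have mean zero, so $\int_0^qF^{-1}=-\int W(F)$, and similarly for $\wt F$. Hence
\[
\ell:=\int_0^q(F^{-1}-\wt F^{-1})\ne0 .
\]
Put $d_-=e_0(1)-e_0(1-r)$ and $d_+=e_0(1+r)-e_0(1)$. These differ, because $e_0''$ has no zero. Since $g'(1)\ne0$, we can fix $s\in(0,r/2]$ with $d_+g'(1+s)\ne d_-g'(1-s)$.

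Let $G_1$ be the equal mixture of the laws of $1-s+sX_m$ and $1+s-s\wt X_m$. Define $\wt G_1$ by interchanging $X_m$ and $\wt X_m$. The two laws have mean one and share $\lfloor\nu m\rfloor$ moments, and each is the reflection of the other about $1$. If $Q_m,\wt Q_m$ are the quantile functions of $X_m,\wt X_m$, then for almost all $v<1/2$,
\begin{equation}\label{eq:quant}
G_1^{-1}(v)=1-s+sQ_m(2v),\qquad G_1^{-1}(1-v)=1+s-s\wt Q_m(2v).
\end{equation}

Let $G_0$ put mass $p$ at each of $1\pm r$ and mass $1-2p$ at $1$. The comonotone correlation of $G_0$ and $G_1$ is
\[
\frac{1}{\sqrt{2p\theta_1}}\int_0^p[G_1^{-1}(1-v)-G_1^{-1}(v)]\,dv .
\]
It is continuous in $p$, and tends to $\sqrt{2p}$ as $m\to\infty$, uniformly on compact subsets of $(0,1/2)$. For large $m$ we can therefore choose $p=p_m\to q/2$ so that it equals $\rho$. Because $G_0$ is symmetric, the comonotone correlation of $G_0$ and $\wt G_1$ also equals $\rho$. Both pairs lie in $\mathcal G_\rho$, and for both the comonotone coupling is the only one with correlation $\rho$. So, whatever the rule,
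\[
J=e_0(1)\int g\,dG_1-d_-\int_0^pg(G_1^{-1}(v))\,dv+d_+\int_0^pg(G_1^{-1}(1-v))\,dv,
\]
and likewise for $\wt J$. Insert \eqref{eq:quant} and expand $g$ at $1\pm s$. We have $mQ_m\to F^{-1}$ in $L^1(0,1)$. The remainders are $o(1/m)$, since $mEX_m^2\le E|Z\sin(Z/m)|\to0$. The same holds for $\wt Q_m$ and $\wt X_m$. Consequently
\[
m(J-\wt J)\to\frac{s\ell}{2}\,[d_+g'(1+s)-d_-g'(1-s)]\ne0,
\]
and \eqref{eq:lecam} completes the proof. \qed

\subsection{Lower bound in Proposition \ref{pr:any}}

We first construct symmetric $Z,\wt Z$ with finite third absolute moments and equal characteristic functions near zero, such that
\begin{equation}\label{eq:low}
E(Z\wt Z)\le\tfrac12\rho\,EZ^2\quad\text{under every coupling.}
\end{equation}
Let $\pi_1$ be uniform on $\{-1,1\}$. Let $\pi_2$ put mass $\rho^2/32$ at each of $\pm4/\rho$, and the rest at zero. Both have variance one, and their moments agree up to order three. Under any coupling, their covariance is at most $\int|z|d\pi_2=\rho/4$.

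Let $\chi$ be an even real Schwartz function whose Fourier transform is one on $[-1,1]$. For $0<\nu\le1$ put
\[
k_\nu(z)=\int\nu\chi(\nu(z-y))\,d(\pi_1-\pi_2)(y).
\]
This function is even and has integral zero. A Taylor expansion in $y$ gives $|k_\nu(z)|\le C\nu^5(1+\nu|z|)^{-5}$. So $|k_\nu|$ has mass $O(\nu^4)$, second moment $O(\nu^2)$ and a finite third absolute moment.

Let $k_\nu^+$ and $k_\nu^-$ be the positive and negative parts of $k_\nu$. The measures $\pi_1+k_\nu^-dz$ and $\pi_2+k_\nu^+dz$ have equal mass. Their difference is $\pi_1-\pi_2-k_\nu dz$, whose Fourier transform vanishes on $[-\nu,\nu]$. Normalize them to obtain the laws of $Z$ and $\wt Z$. As $\nu\to0$, these laws converge to $\pi_1$ and $\pi_2$ together with their second moments, so their quantile functions converge in $L^2$. The largest covariance is the inner product of the quantile functions. Hence \eqref{eq:low} holds for a small $\nu$, which we fix.

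Let $G$ and $\wt G$ be the laws of $1+rX_m$ and $1+r\wt X_m$, and compare the pairs $(G,G)$ and $(G,\wt G)$. By the assumption on the rule, by \eqref{eq:low}, and by the $L^2$ convergence noted after \eqref{eq:sin},
\begin{align*}
m^2\Cov(\gamma_0,\gamma_1)&\ge\rho r^2EZ^2+o(1)&&\text{under }\Gamma(G,G),\\
m^2\Cov(\gamma_0,\gamma_1)&\le\tfrac12\rho r^2EZ^2+o(1)&&\text{under }\Gamma(G,\wt G).
\end{align*}
In both cases $E|\gamma_a-1|^3=O(m^{-3})$. A Taylor expansion gives, uniformly over couplings,
\[
J=\int e_0\,dG_0\int g\,dG_1+e_0'(1)g'(1)\Cov(\gamma_0,\gamma_1)+O(m^{-3}).
\]
Thus $|J-\wt J|\ge c/m^2$, and \eqref{eq:lecam} completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:gam}}

Use \eqref{eq:haz} with $\sigma=1$. Then \eqref{eq:J} holds with $g(y)=1-e^{-2t^\star y}$ and with $e_0$ strictly increasing. Let $N=2\log n$ and $k=1/\theta$. For $j=0,1,2$ and $u\ge0$, Stirling's formula for Euler's Gamma function $\Gamma_E$ gives
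\begin{equation}\label{eq:mel}
\frac{|\int y^{j+iN}e^{-uy}dG(y)|}{\int y^je^{-uy}dG(y)}=\frac{|\Gamma_E(k+j+iN)|}{\Gamma_E(k+j)}\le Ce^{-N}.
\end{equation}
Choose smooth functions $\chi_0,\chi_1,\chi_2$ with compact support in $(0,\infty)$ and $\int y^l\chi_j\,dG=1\{l=j\}$ for $l=0,1,2$. Define
\[
\frac{d\wt G_n}{dG}(y)=1+\tau\cos(N\log y)-\sum_{j=0}^2c_j\chi_j(y),\qquad c_j=\tau\int y^j\cos(N\log y)\,dG(y).
\]
By \eqref{eq:mel}, $c_j=O(e^{-N})$, and (i) follows. By \eqref{eq:dens} and \eqref{eq:mel}, the likelihood ratio of one uncensored observation is $1+O(e^{-N})$ uniformly. This proves (ii).

For (iii), let $w(v)=E[e_0(\gamma_0)|V=v]$ and $W(v)=\int_0^vw$. The function $w$ is bounded and has a continuous positive derivative on $(0,1)$. Indeed, it equals $e_0\circ G^{-1}$ if $\rho=1$. Otherwise, on the normal scale, it is a Gaussian smoothing of a bounded strictly increasing function. As in Section A.6,
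\[
J=\int e_0\,dG-\int_0^\infty W(G_1(y))g'(y)\,dy.
\]
Let $p$ be the density of $\log\gamma$ under $G$, which is a Schwartz function. Two integrations by parts give, uniformly in $y$,
\[
\zeta(y):=\wt G_n(y)-G(y)=\frac{\tau}{N}\,p(\log y)\sin(N\log y)+O(N^{-2}).
\]
Hence $\int_1^2\zeta^2\ge c/N^2$. The function $W$ is convex, and strongly convex on compact subsets of $(0,1)$. As $g'>0$,
\[
J-\wt J\ge\int_0^\infty w(G(y))g'(y)\zeta(y)\,dy+c/N^2 .
\]
With the bounded function $B(y)=\int_0^yw(G)g'$, the last integral equals
\[
-\int B\,d(\wt G_n-G)=-\tau\int B(e^v)p(v)\cos(Nv)\,dv+O(e^{-N}).
\]
The derivative of $B(e^v)$ is the product of $w(G(e^v))$, which is bounded, monotone and continuously differentiable, and $e^vg'(e^v)$, which is a Schwartz function. So $B(e^v)p(v)$ and its first two derivatives are integrable. By two integrations by parts and the Riemann--Lebesgue lemma, the integral is $o(N^{-2})$. Thus $J-\wt J\ge c/N^2$ for large $n$, and (iii) follows from \eqref{eq:J}. \qed

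\end{document}
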